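# A Convergent Analysis of Mixed Sample Data Augmentation: A Mask Geometry Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Park, Yun and Chun wrote the loss of mixed sample data augmentation (MSDA) as the empirical loss, three regularizers of the input gradient and Hessian, and a Taylor remainder. Their theorem does not bound this remainder, and continuing the Taylor series can diverge even for logistic regression. We complete their formula to a convergent expansion in the moments of the mask. It holds for every Lipschitz network and every mask with values in $[0,1]$, including data-dependent masks. After $K$ orders, the remainder is at most a constant times $\Lambda(V^2/K)^{1/3}$, where $\Lambda$ is the Lipschitz constant of the loss as a function of the mask and $V\ge1$ bounds the expected total variation of the mask. The constant does not depend on the resolution or the architecture. We prove that no formula based on $K$ moments has a better rate, even for binary masks. The same regularizers attain the rate $1/K$ for Mixup and $\log^2K/K$ for CutMix and HMix.

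## 1 Introduction

Deep networks benefit from more labeled data than one can usually collect. *Mixed sample data augmentation* (MSDA) produces extra examples by combining two inputs through a mask and averaging their labels. Mixup [1] uses a constant mask, CutMix [2] uses a box, and later methods use irregular [3] or data-dependent [4] masks. A common explanation of these methods is that they add a regularizer to the training loss. This explanation rests on an approximation, which raises two questions. *Can the approximation be made accurate? Which property of the mask determines its error?*

Zhang *et al.* [5] and Carratino *et al.* [6] derived quadratic approximations of the Mixup loss. Park *et al.* [7, Theorem 1], the closest work to ours, treated general masks. They showed that the second moments $a_{jk}$ of the mask weight a regularizer of the input gradient and Hessian. Zou *et al.* [8] expanded the Mixup loss to any order. The remainders in [5, 7, 8] are controlled only as the perturbation tends to zero, but a Beta mixing ratio produces perturbations of order one. Higher Taylor orders need not help, because the logistic loss has complex singularities. Wang and Du [9] note this obstacle for a related masked loss.

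In this paper, we keep the structure of the formula in [7]: each term is a moment of the mask times a regularizer that does not depend on the mask design. We construct higher-order regularizers for which the remainder is bounded by the compressibility of the mask (Theorem 1). We turn this bound into rates for the standard designs and for all masks of bounded variation (Theorem 2). We then show that the general rate is optimal (Theorem 3).

Our proofs use the kernel method of Newman and Shapiro [10] and the wavelet inequality of Cohen *et al.* [11]. We also borrow ideas from quantum query algorithms, although no quantum result is needed. These are obtaining an approximating polynomial from a randomized estimator [12], searching with geometrically growing effort [13], and locating large coordinates before estimating them, as in sparse tomography [14]. The lower bound is modeled on the block composition of dual polynomials [15].

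## 2 A Framework for Static and Dynamic MSDA

Let $(x_i,y_i)_{i=1}^m$ be a training set with $x_i\in\mathbb R^d$. We assume that the loss $l(\theta,(x,y))$ is affine in $y$. This covers multi-class cross-entropy and the class $h(f_\theta(x))-yf_\theta(x)$ of [7].

An *MSDA design* draws $(i,i')$ uniformly from $[m]^2$, an independent ratio $\lambda\sim\mathcal D_\lambda$ in $[0,1]$, and a mask $M\in[0,1]^d$ whose law may depend on $(i,i',\lambda)$. The design is *static* if this law depends only on $\lambda$. Its loss is
$$
L_m^{\rm MSDA}(\theta)=\mathbb E\,l\big(\theta,(M\odot x_i+(1-M)\odot x_{i'},\ \lambda y_i+(1-\lambda)y_{i'})\big).
$$
Define
$$
\phi_{ii'}(u)=l\big(\theta,(x_i+u\odot(x_{i'}-x_i),\,y_i)\big),\qquad u\in[0,1]^d.
$$
The loss of a mixed sample equals $\lambda\phi_{ii'}(1-M)+(1-\lambda)\phi_{i'i}(M)$. Let $(I,I',N)$ be $(i,i',1-M)$ with probability $\lambda$, and $(i',i,M)$ otherwise. Then $(I,I')$ is uniform, and the MSDA loss and the empirical loss are
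$$
L_m^{\rm MSDA}=\mathbb E\,\phi_{II'}(N),\qquad L_m=\mathbb E\,\phi_{II'}(0). \tag{1}
$$
The *regularization coefficients* of the design are
$$
a^{ii'}_{j_1\dots j_k}=\mathbb E[N_{j_1}\cdots N_{j_k}\mid I=i,\ I'=i'].
$$
The gradient and Hessian regularizers of [7] are
$$
\mathcal R_1+\mathcal R_2+\mathcal R_3=\frac1{m^2}\sum_{i,i'}\Big(\sum_j a_j^{ii'}\partial_j\phi_{ii'}(0)+\frac12\sum_{j,k}a_{jk}^{ii'}\partial_{jk}^2\phi_{ii'}(0)\Big). \tag{2}
$$

**Remark 1.** For centered data and a static design with $\mathbb E[M\mid\lambda]=\lambda\vec1$, the chain rule turns (2) into the expressions in [7], with
$$
a_{jk}=\mathbb E[\lambda(1-M_j)(1-M_k)+(1-\lambda)M_jM_k].
$$
The proof in [7] merges these two summands by identifying the laws of $M(\lambda)$ and $1-M(1-\lambda)$. This is valid for Mixup but not for CutMix, so we keep both summands.

**Notations.** We use the root mean square norm $\|u\|^2=\frac1d\sum_ju_j^2$, so that every mask lies in the unit ball $\mathbb B$. Let $\Lambda=\Lambda(\theta)$ be a common Lipschitz constant of the functions $\phi_{ii'}$ in this norm. It is finite under the hypotheses of [7], and also for ReLU networks. If the loss is $G$-Lipschitz in the Euclidean norm of the input, we may take $\Lambda=G\sqrt d\max_{i,i'}\|x_i-x_{i'}\|_\infty$. This is the scale on which mixing acts, since $|L_m^{\rm MSDA}-L_m|\le\Lambda\,\mathbb E\|N\|$.

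Fix $J$ orthonormal bases of $(\mathbb R^d,\|\cdot\|)$. Let $\sigma_k(u)$ be the smallest error in approximating $u$ by a linear combination of at most $k$ vectors from one of them, with $\sigma_0(u)=\|u\|$. We measure compressibility by
$$
e_K(u)=\min_{k\ge0}\Big\{\sigma_k(u)+\frac kK\Big\}.
$$
The letters $C$ and $c$ denote positive absolute constants.

## 3 A Convergent Expansion of the MSDA Loss

**From a Taylor remainder to an explicit bound.** We first check that the Taylor series cannot be used. Take $d=1$, the data $(1,1)$ and $(-1,0)$, the model $f_\theta(x)=\theta x$, and the logistic loss. Then
$$
\phi_{12}(u)=\phi_{21}(u)=\log(1+e^{\theta(2u-1)}).
$$
This function is singular at $\frac12\pm\frac{\pi\mathrm i}{2\theta}$, so its radius of convergence is below $1$ when $\theta>\pi/\sqrt3$. For Mixup with any Beta distribution, $(\mathbb EN^k)^{1/k}\to1$. The terms of the averaged Taylor series are therefore unbounded. Our main result replaces them.

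**Theorem 1.** *For each integer $K\ge2$ there are linear functionals $R_{j_1\dots j_k}$, $1\le k\le K$, depending only on $d$, $K$ and the bases, with the following property. For every dataset, every model with $\Lambda<\infty$, and every MSDA design,*
$$
L_m^{\rm MSDA}(\theta)=L_m(\theta)+\sum_{k=1}^K\frac1{m^2}\sum_{i,i'}\sum_{j_1,\dots,j_k}a^{ii'}_{j_1\dots j_k}\,R_{j_1\dots j_k}(\phi_{ii'})+\mathcal E_K. \tag{3}
$$
*The functionals can be chosen in either of two ways.*

*(a) Each is an integral against a signed measure of total mass zero on $[0,1]^d$, and*
$$
|\mathcal E_K|\le CJ^2\Lambda\,\mathbb E\,e_K(N).
$$

*(b) For models whose $\phi_{ii'}$ are twice differentiable at $0$, the terms of order one and two are exactly $\mathcal R_1+\mathcal R_2+\mathcal R_3$. If $|u^\top\nabla^2\phi_{ii'}(0)u|\le H\|u\|^2$ for all $u,i,i'$, then*
$$
|\mathcal E_K|\le CJ^2\Lambda\,\mathbb E\,e_K(N)+8H/K^2.
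$$
*Moreover, $\mathcal E_K=\mathbb E\,\omega_{II'}(N)$ with $\omega_{ii'}(u)=o(\|u\|^2)$ as $u\to0$.*

Part (b) with $K=2$ recovers Theorem 1 of [7], with the coefficients of Remark 1.

*Proof outline of Theorem 1.* We construct a random reconstruction $\hat u$ of a mask $u$ whose law is a polynomial of degree $K$ in $u$. It first searches for the large coefficients of $u$ and then estimates them. Its expected error is $O(e_K(u))$, and it needs no advance knowledge of the best $k$. Hence $\mathbb E\,\phi(\hat u)$ is a polynomial close to $\phi(u)$, and its coefficients are the regularizers. The full proof is in Appendix A. ∎

*What do the new terms regularize?* A measure $\rho$ of total mass zero acts as a generalized finite difference. For continuously differentiable $\phi$,
$$
\int\phi\,d\rho=\int\!\!\int_0^1\nabla\phi(tv)^\top v\,dt\,d\rho(v).
$$
The terms in (a) are thus signed averages of input gradients over mixed images. Some information away from the training points is necessary. A bump placed between two training points changes the Mixup loss, but changes no derivative at the data.

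*How are they related to the mask design?* The design enters the sum in (3) only through its coefficients $a$, so one list of regularizers serves all designs. The bound in (a) is also uniform over any class of models with bounded $\Lambda$. On such a class, a minimizer of the truncated expansion minimizes the true MSDA loss up to twice that bound.

**Summary.** The regularization view of MSDA can be made as accurate as desired without differentiability, centered data, a Beta ratio, or a static mask. The order needed is controlled by the compressibility of the mask. In comparison, applying the approximation theorem of [10] directly gives the error $C\Lambda d/K$, which is informative only when $K$ exceeds the number of pixels.

## 4 Comparison of MSDA Designs: The Role of Mask Geometry

Let the images have $d=n^2$ pixels, with $n$ a power of two. The total variation of a mask is
$$
\mathrm{TV}(M)=\frac1n\sum_{\{j,k\}\text{ adjacent}}|M_j-M_k|.
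$$
For a binary mask, this is the length of the boundary between the two images when the image has unit side. We take $J=2$, with the bivariate Haar wavelet basis and the tensor product of two one-dimensional Haar bases.

**Theorem 2.** *The remainder in Theorem 1(a) satisfies the following bounds simultaneously. In Theorem 1(b), the same bounds hold with $8H/K^2$ added.*

| Masks | Examples | Bound on $\lvert\mathcal E_K\rvert$ |
|---|---|---|
| Constant | Mixup | $C\Lambda/K$ |
| Constant on a box and on its complement | CutMix, HMix, SaliencyMix | $C\Lambda\log^2K/K$ |
| Any design with $\mathbb E\,\mathrm{TV}(M)\le V$, $V\ge1$ | GMix, FMix, learned masks | $C\Lambda\min\{1,V^2/K\}^{1/3}$ |

*Proof outline of Theorem 2.* A box is approximated to accuracy $1/K$ by $O(\log^2K)$ tensor Haar functions. For a general mask, [11] gives $\sigma_{k+1}\le C\,\mathrm{TV}/\sqrt k$. See Appendix B. ∎

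For instance, the GMix mask of [7] is unimodal along every row and column, so $V=4$ is admissible at every resolution.

**Can other regularizers do better?** The next theorem applies to any formula that sees the design only through its first $K$ moments. The formula may be nonlinear and may use complete knowledge of the model and the data.

**Theorem 3.** *Let $K\ge2$, $V\ge1$, $\Lambda>0$, and let $\mathcal D_\lambda$ be any law on $[0,1]$. There exist a resolution, a centered two-point dataset, a smooth model with logistic loss and Lipschitz constant at most $\Lambda$, and two static designs such that:*

1. *both have binary masks, $\mathbb E[M\mid\lambda]=\lambda\vec1$, and $\mathbb E\,\mathrm{TV}(M)\le V$;*
2. *for every $\lambda$, their mask moments of order at most $K$ agree;*
3. *their MSDA losses differ by at least $c\,\Lambda\,\mathbb E[\min\{\lambda,1-\lambda\}]\,\min\{1,V^2/K\}^{1/3}$.*

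*Proof outline of Theorem 3.* We divide the pixels into groups and encode one bit in the density of each group. A monomial detects this bit only if it contains many pixels of the group. We then draw the bits from two distributions that have the same small marginals but are far apart in Hamming distance. See Appendix C. ∎

Any such formula gives the same value on both designs, so it errs by at least half the gap on one of them. For a fixed Beta distribution, the best possible worst-case remainder is therefore
$$
\Theta\big(\Lambda\min\{1,V^2/K\}^{1/3}\big).
$$
Taking $K=2$ shows that the pair coefficients $a_{jk}$ alone leave an error of order $\Lambda$. Taking $V=\sqrt K$ shows that convergence uniform in the resolution requires some condition on the mask.

## 5 Conclusion

We extended the second-order formula of Park *et al.* to a convergent expansion for all Lipschitz models and for static and dynamic masks. For masks of expected variation at most $V$, moments up to order $\Theta(V^2/\varepsilon^3)$ are necessary and sufficient in the worst case to determine the loss within $\varepsilon\Lambda$, for small $\varepsilon$. The expansion is a tool for analysis: its terms need not be nonnegative, and we do not claim that they are cheap to compute. We also do not claim that the faster rate for boxes is optimal.

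## Appendix A: Proof of Theorem 1

Consider a random outcome $X$ whose law depends on $u\in\mathbb B$. We say that it has *degree at most $D$* if $u\mapsto\mathbb E\,g(X)$ is a polynomial of degree at most $D$ on $\mathbb B$ for every bounded measurable $g$.

Degrees add under sequential composition, even if the second procedure depends on the first outcome. Indeed, the conditional expectation given that outcome is a polynomial in $u$ whose coefficients are bounded measurable functions of the outcome.

For an integer $D\ge1$, define the Fejér polynomial $q_D$, of degree $D-1$, by
$$
q_D(\sin^2\vartheta)=\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^2=\frac1{D^2}\sum_{a,b=0}^{D-1}\cos\big(2(a-b)\vartheta\big).
$$
For $s\in[0,1]$,
$$
0\le q_D(s)\le\min\{1,(D^2s)^{-1}\},\qquad 1-q_D(s)\le D^2s. \tag{4}
$$
The last inequality follows from $1-\cos2k\vartheta\le2k^2\sin^2\vartheta$ and $D^{-2}\sum_{a,b}(a-b)^2=(D^2-1)/6$.

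### A.1 Estimating a projection

The first lemma is a version of the construction in [10].

**Lemma 1.** *Let $U$ be a subspace of dimension $k$, and let $B>0$. There is a random vector $\hat u\in U\cap\mathbb B$ of degree at most $B$ with $\mathbb E\|\hat u-\Pi_Uu\|\le Ck/B$.*

*Proof.* Put $D=\lfloor B/(k+1)\rfloor$. If $k=0$ or $D<2$, the output $0$ suffices. Otherwise, identify $U$ with Euclidean $\mathbb R^k$, write $w=\Pi_Uu$, and set
$$
w^\pm=\big(w,\pm\sqrt{1-|w|^2}\big)\in S^k,\qquad \kappa(t)=q_D\Big(\frac{1-t}2\Big)^{k+1}.
$$
Draw $v\in S^k$ with density proportional to $\kappa(\langle v,w^+\rangle)+\kappa(\langle v,w^-\rangle)$, and output its first $k$ coordinates. By rotation invariance, the normalizing constant does not depend on $w$. Odd powers of the square root cancel, so the density is a polynomial in $w$ of degree at most $(D-1)(k+1)\le B$.

The expected error is at most $\mathbb E\vartheta$, where $\vartheta\in[0,\pi]$ has density proportional to $\kappa(\cos\vartheta)\sin^{k-1}\vartheta$. For $\vartheta\le\pi/D$, we have $q_D(\sin^2(\vartheta/2))\ge1/4$ and $\sin\vartheta\ge\vartheta/2$. The total mass is therefore at least
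$$
2^{-3k-1}(\pi/D)^k/k.
$$
For all $\vartheta\le\pi$, we have $q_D(\sin^2(\vartheta/2))\le(\pi/(D\vartheta))^2$. Hence the unnormalized first moment over $\vartheta>8\pi/D$ is at most
$$
\int_{8\pi/D}^\infty\Big(\frac\pi{D\vartheta}\Big)^{2k+2}\vartheta^k\,d\vartheta=\frac{(\pi/D)^{k+1}\,8^{-k-1}}{k+1}.
$$
Dividing gives $\mathbb E\vartheta\le9\pi/D\le Ck/B$. ∎

### A.2 Finding the large coefficients

In this subsection we fix one basis. The coordinates $u_j$ and the errors $\sigma_k=\sigma_k(u)$ refer to it.

**Lemma 2.** *For $B>0$, there is a random set $S$ of indices, of degree at most $2B$, such that for all $u\in\mathbb B$ and all $0\le k\le d$,*
$$
\mathbb E|S|\le k+B\sigma_k,\qquad \mathbb E\Big(\sum_{j\notin S}u_j^2\Big)^{1/2}\le2\sigma_k+\frac{30k}B.
$$

*Proof.* **The procedure.** Given the current set $S$, let $r^2=\sum_{j\notin S}u_j^2$. A *test of cost $D$* fails with probability $q_D(r^2)$, and returns the index $j\notin S$ with probability
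$$
u_j^2\,\frac{1-q_D(r^2)}{r^2}. \tag{5}
$$
Since $q_D(0)=1$, these probabilities are polynomials in $u$ of degree at most $2D$. They are nonnegative on $\mathbb B$ and sum to one.

Start with $S=\varnothing$. A *round* runs tests of costs $2,4,8,\dots$ until an index is returned, and adds that index to $S$. Repeat rounds, and halt just before a test that would bring the total cost above $B$. This is a finite decision tree. The probability of each leaf is a product of polynomials of total degree at most $2B$.

For the analysis, let $A$ index the $k$ largest coordinates of $u$ in absolute value.

**The size of $S$.** By (4) and (5), a test of cost $D$ returns an index outside $A$ with conditional probability at most $\min\{1,D^2\sigma_k^2\}\le D\sigma_k$. The costs sum to at most $B$. Thus $\mathbb E|S\setminus A|\le B\sigma_k$, which proves the first bound.

**The cost of a round.** Now let the procedure run without a budget. Consider a round with residual $r>0$, total cost $T$, and last test of cost $D_*$. For each power of two $D\ge2$,
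$$
\mathbb P(D_*\ge D)\le\min\{1,\ 64/(Dr)^4\}.
$$
This is trivial for $D=2$. For $D\ge4$, the probability is at most $q_{D/2}(r^2)q_{D/4}(r^2)$, where $q_1=1$, and (4) applies. Since $T<2D_*$, summing two geometric series gives
$$
\mathbb ET^2\le\frac4{r^2}\sum_D\min\Big\{(Dr)^2,\frac{64}{(Dr)^2}\Big\}\le\frac4{r^2}\cdot\frac{64}3\le\frac{100}{r^2}. \tag{6}
$$
The round returns $j$ with probability $u_j^2/r^2$, independently of $T$. Hence (6) remains valid conditionally on the whole sequence of returned indices.

**The final residual.** The case $k=0$ is immediate, so let $k\ge1$. Fix $\delta>2\sigma_k$. Let $\nu$ be the number of rounds that start with residual above $\delta$, and let $Z$ be their total cost.

Each such round returns an index in $A$ with conditional probability at least $1-\sigma_k^2/\delta^2\ge3/4$. After $k$ such returns, the residual is at most $\sigma_k$. So $\nu$ is stochastically dominated by a sum of $k$ geometric variables with parameter $3/4$, and $(\mathbb E\nu^2)^{1/2}\le3k/2$. Conditioning on the indices, Minkowski's inequality and (6) give
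$$
\mathbb EZ^2\le(10/\delta)^2\,\mathbb E\nu^2\le(15k/\delta)^2.
$$
If the procedure with budget $B$ halts with residual above $\delta$, then $Z>B$. This has probability at most $(15k/(B\delta))^2$. The expected residual is therefore at most
$$
2\sigma_k+\int_0^\infty\min\{1,(15k/(B\delta))^2\}\,d\delta=2\sigma_k+30k/B.\qquad∎
$$

### A.3 Reconstructing the mask

Considering $k=0$ and $k\ge1$ separately gives
$$
\min\{\|u\|,1/K\}\le e_K(u). \tag{7}
$$

**Lemma 3.** *For every real $K\ge1$, there is a random vector $\hat u\in[0,1]^d$ of degree at most $K$ such that $\mathbb E\|\hat u-u\|\le CJ^2e_K(u)$ for all $u\in[0,1]^d$.*

*Proof.* Put $B=K/(4J)$. For the $s$-th basis, obtain $S_s$ from Lemma 2. Apply Lemma 1 to the span of the selected basis vectors, and call the result $\hat u_s$. It has degree at most $3B$. For every $k$, with $\sigma_k$ taken in this basis,
$$
\mathbb E\|\hat u_s-u\|\le2\sigma_k+\frac{30k}B+\frac{C(k+B\sigma_k)}B.
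$$
Thus $U=\operatorname{span}(\hat u_1,\dots,\hat u_J)$ satisfies $\mathbb E\operatorname{dist}(u,U)\le CJe_K(u)$.

Apply Lemma 1 once more, to $U$. We have $\hat u_s=0$ when $S_s$ is empty, so Lemma 2 with $k=0$ gives $\mathbb E\dim U\le J\min\{1,B\|u\|\}$. By (7), this last step adds expected error at most
$$
CJ\min\{1/B,\|u\|\}\le CJ^2e_K(u).
$$
The total degree is at most $(3J+1)B\le K$. Finally, clip every pixel to $[0,1]$. Clipping increases neither the degree nor the distance to $u$. ∎

### A.4 Completing the proof

**Part (a).** For a $\Lambda$-Lipschitz function $\phi$ on the cube, let $P_K\phi(u)=\mathbb E\,\phi(\hat u)$. By Lemma 3, this is a polynomial of degree at most $K$, and
$$
|\phi(u)-P_K\phi(u)|\le CJ^2\Lambda\,e_K(u). \tag{8}
$$
In particular, $P_K\phi(0)=\phi(0)$. Define
$$
R_{j_1\dots j_k}(\phi)=\frac1{k!}\,\partial_{j_1}\cdots\partial_{j_k}P_K\phi(0),
$$
with derivatives in pixel coordinates. By polynomial interpolation, this is a fixed linear combination of finitely many values of $P_K\phi$. It is therefore an integral of $\phi$ against a signed measure, and it vanishes on constants. Substituting $P_K\phi_{ii'}$ in (1) gives (3), and (8) bounds the remainder.

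**Part (b).** Let $Q$ be the quadratic Taylor polynomial of $\phi$ at $0$. Put $D=\lceil K/4\rceil$ and $q(u)=q_D(\|u\|^2)$, and define
$$
\tilde P\phi=q\,Q+(1-q)\,P_{K/2}\phi.
$$
For $K\le4$, this equals $Q$. For $K>4$, its degree is at most $2(D-1)+K/2\le K$. It is linear in $\phi$.

By (4) and $P_{K/2}\phi(0)=Q(0)$,
$$
\tilde P\phi-Q=(1-q)(P_{K/2}\phi-Q)=O(\|u\|^3).
$$
Hence the terms of $\tilde P\phi$ of degree at most two are those of $Q$, and $\phi-\tilde P\phi=o(\|u\|^2)$.

On the cube, $|\phi-Q|\le2\Lambda\|u\|+\frac H2\|u\|^2$. By (4) and (7),
$$
q\|u\|\le\min\{\|u\|,1/D\}\le4e_K(u),\qquad q\|u\|^2\le16/K^2.
$$
Together with (8) and $e_{K/2}\le2e_K$, this yields
$$
|\phi-\tilde P\phi|\le q|\phi-Q|+|\phi-P_{K/2}\phi|\le CJ^2\Lambda e_K(u)+8H/K^2.
$$
Define the functionals from $\tilde P$ in place of $P_K$, and apply (1) and (2). ∎

## Appendix B: Proof of Theorem 2

Identify a mask with a step function on $[0,1)^2$. Its $L^2$ norm is $\|\cdot\|$ and its variation is $\mathrm{TV}$. Each class in the table is preserved by $M\mapsto1-M$, so $N$ belongs to the same class as $M$.

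**Constant masks.** Here $\sigma_1(N)=0$, so $e_K(N)\le1/K$.

**Boxes.** Project the indicator of an interval onto the step functions with dyadic steps of length $2^{-\ell}$. The projection uses the constant and at most $2\ell$ Haar wavelets, and its error is at most $2^{(1-\ell)/2}$. Taking tensor products approximates a box with $(1+2\ell)^2$ basis functions, including the constant, with at most twice this error. Our masks have the form $c_0+c_1\mathbf 1_{\rm box}$ with $|c_1|\le1$. Choosing $\ell=\lceil2\log_2K\rceil$ gives $e_K(N)\le C\log^2K/K$.

**General masks.** We use the following published result.

**Fact** ([11, Theorem 8.1]). *Let $g\in BV([0,1)^2)$. Among its coefficients in the $L^2$-normalized bivariate Haar wavelets, excluding the constant, the $k$-th largest in absolute value is at most $C\operatorname{Var}(g)/k$, where $\operatorname{Var}(g)$ is the total variation of $g$.*

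Summing squares gives $\sigma_{k+1}(N)\le C\,\mathrm{TV}(N)/\sqrt k$. Put $v=1+\mathrm{TV}(N)$ and $k=\lceil(vK)^{2/3}\rceil$. Then $e_K(N)\le C(v^2/K)^{1/3}$. By Jensen's inequality, $\mathbb Ev^{2/3}\le(2V)^{2/3}$. We also have $e_K(N)\le\|N\|\le1$.

Theorem 1 now gives all three bounds. ∎

## Appendix C: Proof of Theorem 3

Let $D$ be the least power of two that is at least $4096\max\{1,K/V^2\}^{1/3}$. Let $w$ be the least power of two that is at least $\max\{2,4\sqrt{K/D}\}$. Set
$$
g=w^2,\qquad b=(128D)^2,\qquad n=128Dw.
$$
Partition the $n^2$ pixels into $g$ groups of size $b$. Note that $g\ge4$ and $K/D\le g/16$.

**Step 1: Encoding one bit.** For $z\in\{0,1\}$, let
$$
\Theta_z=\{\pi\ell/(8D):\ 0\le\ell<8D,\ \ell\equiv z\bmod2\}.
$$
Each set consists of $4D$ equally spaced points modulo $\pi$. For a polynomial in $\sin^2\vartheta$ of degree below $4D$, the average over $\Theta_z$ therefore equals the average over $[0,\pi]$.

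Let $\mu_z$ be the law on $\Theta_z$ with weights proportional to $q_D(\sin^2\vartheta)^2$. Then $\mathbb E_{\mu_z}\sin^{2s}\vartheta$ does not depend on $z$ for integers $0\le s\le D$.

The average of $q_D(\sin^2\vartheta)$ is $1/D$. Its $2D-1$ Fourier coefficients sum to one, so the average of its square is at least $1/(2D)$ by Parseval and Cauchy–Schwarz. Since $s\,q_D(s)^2\le q_D(s)/D^2$, we obtain
$$
\mathbb E_{\mu_z}\sin^2\vartheta\le2/D^2. \tag{9}
$$

**Step 2: Two distributions of bits.** The entropy bound for binomial sums gives
$$
v:=\sum_{i\le g/16}\binom gi\le2^{0.34g}.
$$
Apply Carathéodory's theorem to the $v-1$ nonconstant multilinear monomials of degree at most $g/16$. It gives a law $\pi_0$ on $\{0,1\}^g$, supported on at most $v$ points, whose marginals on at most $g/16$ coordinates are uniform.

Let $\pi_1$ be the uniform law. Under $\pi_1$, the probability of lying within Hamming distance $g/16$ of $\operatorname{supp}\pi_0$ is at most $v^22^{-g}\le1/2$.

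**Step 3: The designs.** For $a\in\{0,1\}$, draw $z\sim\pi_a$. Given $z$, draw independent angles $\vartheta_t\sim\mu_{z_t}$, $1\le t\le g$. Then set the pixels of group $t$ to $1$ independently with probability $\sin^2\vartheta_t$, and to $0$ otherwise. Call this mask $W_a$.

Consider a monomial of degree at most $K$ that contains $s_t$ distinct pixels of group $t$. Its expectation given $z$ is $\prod_t\mathbb E_{\mu_{z_t}}\sin^{2s_t}\vartheta$. This depends only on the bits $z_t$ with $s_t>D$, and there are at most $K/D\le g/16$ of them. Hence $W_0$ and $W_1$ have the same moments up to order $K$.

Each pixel equal to $1$ contributes at most $4/n$ to the total variation. By (9) and $w\le2+8\sqrt{K/D}$,
$$
\mathbb E\,\mathrm{TV}(W_a)\le\frac{8n}{D^2}\le\frac{2048}D+\frac{8192\sqrt K}{D^{3/2}}\le V.
$$

Given $\lambda$, design $a$ uses each of $W_a$ and $1-W_a$ with probability $\min\{\lambda,1-\lambda\}$. With the remaining probability, it uses $\vec1$ if $\lambda>1/2$ and $\vec0$ otherwise. Statements 1 and 2 follow.

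**Step 4: A function that separates the designs.** Put $\gamma(\vartheta)=(|\sin\vartheta|,|\cos\vartheta|)$ and $\Gamma_z=\gamma(\Theta_z)$. The maps $\vartheta\mapsto\pi-\vartheta$ and $\vartheta\mapsto\pi/2-\vartheta$ preserve the parity of $\ell$. Thus $\Gamma_0$ and $\Gamma_1$ are separated by an angle of $\pi/(8D)$, and so by a distance of at least $1/(4D)$. Each is invariant under swapping the two coordinates.

Equip $(\mathbb R^2)^g$ with the norm $(\frac1g\sum_t|\xi_t|^2)^{1/2}$, and let $\|\cdot\|_t$ be the root mean square over group $t$. For $M\in\mathbb R^d$, define
$$
A(M)=\big(\|M\|_t,\ \|1-M\|_t\big)_{t=1}^g,\qquad F(M)=\operatorname{dist}\Big(A(M),\ \bigcup_{z\in\operatorname{supp}\pi_0}\prod_t\Gamma_{z_t}\Big).
$$
Then $F$ is $\sqrt2$-Lipschitz, and $F(1-M)=F(M)$.

If $\hat p$ is the mean of $b$ independent Bernoulli($p$) variables, then
$$
\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\frac{\mathbb E(\hat p-p)^2}p=\frac{1-p}b
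$$
for $p>0$, and the left side is zero for $p=0$. Add the corresponding bound for $1-p$. It follows that the expected distance from $A(W_a)$ to $(\gamma(\vartheta_t))_t$ is at most $b^{-1/2}=1/(128D)$.

For $a=0$, the point $(\gamma(\vartheta_t))_t$ belongs to the set defining $F$. For $a=1$, Step 2 shows that with probability at least $1/2$, its distance to that set is at least $\frac14\cdot\frac1{4D}$. Therefore
$$
\mathbb EF(W_1)-\mathbb EF(W_0)\ge\frac1{32D}-\frac2{128D}=\frac1{64D}. \tag{10}
$$

**Step 5: The model.** Take the data $(\vec1,1)$ and $(-\vec1,0)$, and let $h(s)=\log(1+e^s)$. The function $\psi(s)=h(s)-s/2$ has derivative at least $1/4$ on $[2,\infty)$. Using the inverse of its restriction to this interval, define
$$
f(x)=\psi^{-1}\Big(\psi(2)+\frac\Lambda6F\Big(\frac{1+x}2\Big)\Big).
$$
The logistic loss is $1$-Lipschitz in the logit, so each $\phi_{ii'}$ has Lipschitz constant at most $4\sqrt2\Lambda/6\le\Lambda$.

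The two ordered pairs of distinct samples produce $(2M-1,\lambda)$ and $(1-2M,1-\lambda)$. Since $f$ is even, their losses sum to
$$
2\psi(f(2M-1))=2\psi(2)+\tfrac\Lambda3F(M).
$$
The other two pairs have losses independent of $M$. Thus $L_m^{\rm MSDA}$ equals a constant plus $\frac\Lambda{12}\mathbb EF(M)$. By (10), the losses of the two designs differ by at least
$$
\frac{\Lambda\,\mathbb E\min\{\lambda,1-\lambda\}}{384D}.
$$
Since $D\le8192\max\{1,K/V^2\}^{1/3}$, this gives statement 3. Finally, mollifying $f$ makes it smooth, preserves the Lipschitz bound, and changes both losses by an arbitrarily small amount. ∎
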